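\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Tini}{{T_{\mathrm{ini}}}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\End}{\hfill$\square$}

\title{A Short Proof of Output Convergence in\\ Passivity-informed Data-driven Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan, Molodchyk, Itani, and Faulwasser recently proved recursive feasibility and output convergence for a data-driven predictive controller whose cost is the passive supply rate plus a positive definite output penalty. Their theorem concerns passive linear plants that are controllable and observable after sampling, exact and persistently exciting data, a terminal equality constraint, and a feasible start. We prove the full theorem without rotated costs or a Lyapunov function. The measured past, the optimal prediction, and a tail of zeros form a single trajectory of the plant. Re-optimizing cannot increase its total cost, and one application of passivity then bounds the output energy. The same energy bound gives convexity of the objective once the measured past is fixed.
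\end{abstract}

\section{Introduction}

Willems' fundamental lemma~\cite{Willems2005} allows a predictive controller for a linear plant to work with recorded data in place of a model~\cite{Coulson2019}. For tracking costs, a terminal equality constraint yields closed-loop guarantees~\cite{Berberich2021}. Pan et al.~\cite{Pan2026} obtain such guarantees for passive plants and the stage cost $u^\top y+\|y\|_Q^2$. This cost is indefinite, so the optimal value may be negative and may increase along the closed loop.

The established remedy comes from economic Model Predictive Control (MPC). One rotates the stage cost by a storage function and shows that the rotated optimal value is a Lyapunov function~\cite{Diehl2011,Angeli2012}. This is the route of~\cite[Theorem~1]{Pan2026}, and it remains the standard one for schemes with terminal conditions; see~\cite{Faulwasser2018,Mair2026}.

Two other classical ideas are relevant. The analysis of rollout algorithms joins the decisions already taken to the current plan and shows that the cost of this \emph{complete trajectory} does not increase; see~\cite{Bertsekas1997} and \cite[Proposition~2.1]{Bertsekas2020}, and~\cite{Bertsekas2005} for the link to MPC. Input-output stability theory uses passivity merely as a lower bound on the total supply~\cite{Desoer1975}.

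We show that these two ideas together give a simpler proof of~\cite[Theorem~1]{Pan2026}. Neither idea is ours; the contribution is to apply passivity to the complete trajectory. In the setting of~\cite{Pan2026}, recalled in Assumptions~\ref{ass:ctrb}--\ref{ass:data} below, this has three consequences:
i)~Output convergence follows from one chain of inequalities, in which the storage function appears only through its value at the starting state.
ii)~The convexity result \cite[Proposition~1]{Pan2026} follows from the same energy bound.
iii)~The proof applies unchanged to any solver that does no worse than the previous plan.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} contains the proof and compares it with the rotated-cost argument. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:con} concludes. No result of~\cite{Pan2026} is used.

\section{Preliminaries}\label{sec:pre}

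The plant is the linear time-invariant system
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\quad y=Cx+Du,\quad x(0)=x_{\mathrm{ini}},
\end{equation}
with $n_x$ states and equally many inputs and outputs. It is passive: there is a function $S\geq0$ such that every solution satisfies
\begin{equation}\label{eq:passive}
S(x(t_1))-S(x(t_0))\leq\int_{t_0}^{t_1}u^\top y\,\dd t,\qquad t_0\leq t_1 .
\end{equation}

Sampling is done as in~\cite{Stramigioli2005,Pan2026}. On the interval $[iT_s,(i+1)T_s)$, where $T_s>0$, the input has the constant value $u_i$, and $y_i$ denotes the mean of the output. With $x_i\doteq x(iT_s)$, linearity and time invariance give
\begin{equation}\label{eq:sampled}
x_{i+1}=A_\dd x_i+B_\dd u_i,\qquad y_i=C_\dd x_i+D_\dd u_i
\end{equation}
for constant matrices $A_\dd,B_\dd,C_\dd,D_\dd$. The integral of $u^\top y$ over the $i$th interval is $T_su_i^\top y_i$. Hence \eqref{eq:passive} and $S\geq0$ imply, for every solution of \eqref{eq:sampled} and all $K\geq k$,
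\begin{equation}\label{eq:energy}
\sum_{i=k}^{K}u_i^\top y_i\;\geq\;-S(x_k)/T_s .
\end{equation}
This is all we need from passivity.

Write $w_i\doteq(u_i,y_i)$. A \emph{trajectory} is a sequence $w$ on an interval of integers that satisfies \eqref{eq:sampled} for some state sequence. For a signal $v_{[0,T-1]}$, the Hankel matrix $\mathcal H_L(v)$ has the columns $v_{[i,i+L-1]}$, $0\leq i\leq T-L$. Fix horizons $N\geq\Tini\geq1$ and put $L\doteq\Tini+N$.

\begin{assumption}\label{ass:ctrb}
System \eqref{eq:sampled} is controllable. \End
\end{assumption}

\begin{assumption}\label{ass:obs}
The matrix with block rows $C_\dd A_\dd^{i}$, $0\leq i<\Tini$, has rank $n_x$. \End
\end{assumption}

\begin{assumption}\label{ass:data}
The data $w^\dd=(u^\dd,y^\dd)$ are a trajectory of length $T$, and $u^\dd$ is persistently exciting of order $L+n_x$, i.e., $\mathcal H_{L+n_x}(u^\dd)$ has full row rank. \End
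\end{assumption}

The first two assumptions are equivalent to Assumptions~1--2 of~\cite{Pan2026}. The third is the standing condition under which the controller of~\cite{Pan2026} is formulated. As in that theorem, all measurements are exact.

We recall two standard facts, which~\cite{Pan2026} also relies on. Neither involves passivity or the cost.

\begin{lemma}[Fundamental lemma \cite{Willems2005}]\label{lem:fl}
Under Assumptions~\ref{ass:ctrb} and~\ref{ass:data}, the image of $\mathcal H_L(w^\dd)$ is the set of all trajectories of length $L$. \End
\end{lemma}

For completeness, a proof is given in the Appendix.

\begin{lemma}[Joining trajectories, cf.\ \cite{Markovsky2008}]\label{lem:join}
Let Assumption~\ref{ass:obs} hold, and let two trajectories agree at $\Tini$ consecutive instants. Then following the first through these instants and the second afterwards gives a trajectory with the initial state of the first. \End
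\end{lemma}

\begin{proof}
At these instants the difference of the two trajectories has zero input and zero output. By Assumption~\ref{ass:obs}, its state is zero at the first of them, and hence up to the instant after the last. So the state sequences match at the junction.
\end{proof}

\section{Passivity-Informed Predictive Control}\label{sec:main}

Let $\mathbb U$ and $\mathbb Y$ be arbitrary sets containing the origin, let $Q=Q^\top\succeq0$, and define
\[
\ell(w_i)\doteq u_i^\top y_i+\|y_i\|_Q^2,\qquad \|y_i\|_Q^2\doteq y_i^\top Qy_i .
\]
From now on, $w$ denotes the actual input-output sequence of the plant. At time $j\geq\Tini$, the controller solves the optimal control problem (OCP)
\begin{subequations}\label{eq:ocp}
\begin{align}
J_j^\star\doteq{}&\min_{g}\ \sum_{i=j}^{j+N-1}\ell(\bar w_i)\quad\text{subject to}\label{eq:cost}\\
&\bar w_{[j-\Tini,\,j+N-1]}=\mathcal H_L(w^\dd)\,g,\label{eq:hankel}\\
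&\bar w_i=w_i,\quad j-\Tini\leq i<j,\label{eq:past}\\
&\bar w_i\in\mathbb U\times\mathbb Y,\quad j\leq i<j+N-\Tini,\label{eq:constr}\\
&\bar w_i=0,\quad j+N-\Tini\leq i<j+N,\label{eq:term}
\end{align}
\end{subequations}
and applies the input $\bar u_j$ of a minimizer. This is problem~(9) of~\cite{Pan2026}, written in absolute time.

As in~\cite{Pan2026}, this description presupposes that the minimum is attained whenever the OCP is feasible. Proposition~\ref{pro:convex} verifies this for polyhedral constraints, and Corollary~\ref{cor:inexact} dispenses with it. The proof of Theorem~\ref{thm:main} uses neither of them.

\subsection{Convexity of the OCP}

\begin{proposition}[Convexity and attainment]\label{pro:convex}
Let Assumptions~\ref{ass:ctrb}--\ref{ass:data} hold. The objective \eqref{eq:cost} is convex on the affine set $\mathcal G_j$ of all $g$ satisfying \eqref{eq:hankel}--\eqref{eq:past}. If $\mathbb U$ and $\mathbb Y$ are closed polyhedra, the minimum is attained whenever the OCP is feasible. \End
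\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:fl} and~\ref{lem:join}, each $g\in\mathcal G_j$ yields a prediction that starts in the actual state $x_j$. By \eqref{eq:energy}, the objective is at least $-S(x_j)/T_s$ on $\mathcal G_j$. On any line in $\mathcal G_j$ it is thus a polynomial of degree at most two that is bounded below, and hence convex. Attainment follows from the Frank--Wolfe theorem~\cite{Frank1956}: a quadratic function that is bounded below on a nonempty closed polyhedron has a minimizer there.
\end{proof}

Any affine parameterization of $\mathcal G_j$ therefore turns \eqref{eq:ocp} into an equivalent problem with a convex quadratic objective. This recovers \cite[Proposition~1]{Pan2026}, which is derived there from a semidefiniteness condition of~\cite{Romer2019}.

\subsection{Closed-loop guarantees}

\begin{theorem}[{\cite[Theorem~1]{Pan2026}}]\label{thm:main}
Let Assumptions~\ref{ass:ctrb}--\ref{ass:data} hold, let the OCP \eqref{eq:ocp} be feasible at a time $k\geq\Tini$, and run the controller from that time on. Then the OCP is feasible at every $j\geq k$, and
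\begin{equation}\label{eq:bound}
\sum_{i=k}^{\infty}\|y_i\|_Q^2\;\leq\;J_k^\star+S(x_k)/T_s .
\end{equation}
In particular, $y_j\to0$ as $j\to\infty$ if $Q\succ0$. \End
\end{theorem}

\begin{proof}
Suppose the OCP is feasible at $j\geq k$, and let $\bar w$ be the chosen minimizer. Form the complete trajectory
\[
w^j\doteq(\underbrace{w_0,\dots,w_{j-1}}_{\text{measured}},\ \underbrace{\bar w_j,\dots,\bar w_{j+N-1}}_{\text{predicted}},\ 0,0,\dots).
\]
The trajectory $\bar w$ shares its first $\Tini$ samples with the measurements and its last $\Tini$ samples with the zero trajectory. By Lemma~\ref{lem:join}, $w^j$ is therefore a trajectory starting in $x_{\mathrm{ini}}$. Since $\bar u_j$ is applied, $w^j$ agrees with $w$ through time $j$.

\textit{Recursive feasibility.}
The samples of $w^j$ on $[j+1-\Tini,\,j+N]$ begin with the latest $\Tini$ measurements, continue in $\mathbb U\times\mathbb Y$, and end with $\Tini$ zeros. By Lemma~\ref{lem:fl}, they are feasible at time $j+1$. By induction, $w^j$ exists for all $j\geq k$.

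\textit{Output convergence.}
Let $F_j\doteq\sum_{i\geq k}\ell(w^j_i)$ be the total cost of $w^j$, a finite sum. The trajectories $w^j$ and $w^{j+1}$ agree through time $j$ and vanish after time $j+N$. In between, the former is feasible and the latter optimal for the OCP at time $j+1$. Hence $F_{j+1}\leq F_j$. Every $w^j$ has the state $x_k$ at time $k$, so \eqref{eq:energy} applied to $w^j$ gives the first inequality in
\begin{equation}\label{eq:chain}
\sum_{i=k}^{j}\|y_i\|_Q^2-\frac{S(x_k)}{T_s}\;\leq\;F_j\;\leq\;F_k=J_k^\star .
\end{equation}
Letting $j\to\infty$ proves \eqref{eq:bound}.
\end{proof}

For comparison, consider the most economical form of the known argument~\cite{Diehl2011,Angeli2012,Pan2026}. It skips the rotated stage cost and introduces the auxiliary function $V_j\doteq J_j^\star+S(x_j)/T_s$ directly. It still needs four steps:
\begin{itemize}
\item[a)] a shifted candidate gives $J_{j+1}^\star\leq J_j^\star-\ell(w_j)$;
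\item[b)] the dissipation inequality along the closed loop turns this into $V_{j+1}\leq V_j-\|y_j\|_Q^2$;
\item[c)] the dissipation inequality along the prediction gives $V_j\geq0$;
\item[d)] a telescoping sum gives \eqref{eq:bound}.
\end{itemize}
Step a) is equivalent to $F_{j+1}\leq F_j$, so both proofs contain this classical comparison. Steps b)--d) and the function $V_j$ are replaced by the first inequality in \eqref{eq:chain}. The storage values $S(x_j)$, $j>k$, enter in b) and c) only to cancel in d). If past and prediction are joined first, they never arise, and the original cost is already monotone.

\subsection{Inexact solutions and input-output passivity}

The proof uses optimality once and passivity once, and it needs neither in full.

\begin{corollary}\label{cor:inexact}
Let Assumptions~\ref{ass:ctrb}--\ref{ass:data} hold. In place of \eqref{eq:passive}, assume that there is $\beta\in\mathbb R$ with $\sum_{i\geq k}\tilde u_i^\top\tilde y_i\geq-\beta$ for every eventually zero trajectory $(\tilde u,\tilde y)$ that has the state $x_k$ at time $k$. Let the controller use a feasible point of cost $J_k$ at time $k\geq\Tini$. At each later time $j+1$, let it use any feasible point that costs no more than the candidate taken from $w^j$. Then such points always exist, and $\sum_{i\geq k}\|y_i\|_Q^2\leq J_k+\beta$. \End
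\end{corollary}

\begin{proof}
Build $w^j$ from the point actually used. The candidate is feasible as before, and $F_{j+1}\leq F_j$ holds by the selection rule. Thus \eqref{eq:chain} holds with $\beta$ and $J_k$ in place of $S(x_k)/T_s$ and $J_k^\star$.
\end{proof}

The selection rule is in the spirit of suboptimal MPC~\cite{Scokaert1999}. Lower bounds on the supply can be converted into storage functions by Willems' available-storage construction~\cite{Willems1972}. The present proof does not need that conversion.

\section{Example}\label{sec:ex}

Take $\dot x=u$, $y=x$, $S(x)=x^2/2$, and $T_s=1$, so that $x_{i+1}=x_i+u_i$ and $y_i=(x_i+x_{i+1})/2$. Let $\Tini=1$, $N=3$, $Q=1$, and $\mathbb U=\mathbb Y=\mathbb R$. The feasible predictions at time $j$ have the states $x_j,a,0,0$ with $a$ free, and their cost is
\[
-\tfrac12x_j^2+\tfrac14(x_j+a)^2+\tfrac14a^2 .
\]
The minimizer is $a=-x_j/2$, so $x_{j+1}=-x_j/2$ and $y_j=x_j/4$. Starting from $x_k=1$, we obtain
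\[
J_j^\star=-\tfrac38\,4^{k-j},\qquad F_j=-\tfrac5{12}+\tfrac1{24}\,4^{k-j}.
\]
The optimal value increases at every step, whereas the cost of the complete trajectory decreases. The bound \eqref{eq:bound} reads $1/12\leq1/8$.

\section{Conclusions}\label{sec:con}

In the noise-free setting of~\cite{Pan2026}, the predictive controller is a descent method for the total cost of a complete trajectory. Passivity bounds that cost from below by the weighted output energy minus a constant. These two observations prove the closed-loop theorem of~\cite{Pan2026} in full. Like that theorem, our result concerns convergence of the output and makes no claim about Lyapunov stability of the state or about noisy data.

\section*{Appendix: Proof of Lemma~\ref{lem:fl}}

The following is the Cayley--Hamilton argument of~\cite{vanWaarde2020} in polynomial notation.

A trajectory of length $L$ is a linear function of its initial state and its inputs. It therefore suffices to show that the vectors $(x_i^\dd,u^\dd_{[i,i+L-1]})$, $0\leq i\leq T-L$, span the whole space. A linear form that vanishes on them can be written as
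\[
\xi^\top x_i^\dd+\eta(\sigma)u_i^\dd=0,\qquad 0\leq i\leq T-L,
\]
where $\sigma$ is the forward shift and $\eta$ is a polynomial row vector of degree less than $L$.

Put $p(z)\doteq\det(zI-A_\dd)$ and $R(z)\doteq\operatorname{adj}(zI-A_\dd)B_\dd$. The state equation gives $p(\sigma)x^\dd=R(\sigma)u^\dd$. Applying $p(\sigma)$ to the relation above yields
\[
(\xi^\top R+p\eta)(\sigma)\,u_i^\dd=0,\qquad 0\leq i\leq T-L-n_x .
\]
The polynomial $\xi^\top R+p\eta$ has degree less than $L+n_x$, so it is zero by Assumption~\ref{ass:data}. Since $\deg R<\deg p$, this forces $\eta=0$ and $\xi^\top R=0$. Thus $\xi^\top(zI-A_\dd)^{-1}B_\dd=0$, i.e., $\xi^\top A_\dd^iB_\dd=0$ for all $i\geq0$. Assumption~\ref{ass:ctrb} gives $\xi=0$. \End

\end{document}
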